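# Exact Hadamard self-similarity: the inner scale of a departure from fractal connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate process whose auto- and cross-covariances are exact power laws at all scales must be fractally connected. For this reason, Hadamard fractional Brownian motion (HfBm) was defined to scale only asymptotically. We show that a departure from fractal connectivity is compatible with exact scaling at all lags beyond a finite inner scale $\ell$, and we ask how small $\ell$ can be. For bivariate processes with a positive semidefinite Hurst matrix, and for hierarchical Hurst matrices of any size, a value $\ell$ is attainable if and only if the matrix $(\rho_{pq}\,\eta(-2h_{pq})\,\ell^{2h_{pq}})$ is positive semidefinite. Here $\eta$ is the Dirichlet eta function. The same condition decides whether the ideal, unregularized HfBm exists on the grid $\ell\mathbb Z$, and whether it exists on all $\ell$-separated sampling sets. The proof constructs spectral densities that are monotone and multiplicatively convex in the Hurst exponent. For the other bivariate Hurst matrices we give two-sided bounds, and we show that the criterion fails once the exponents are scaled down far enough.

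## 1. Introduction

### 1.1. Multivariate scaling

Fractional Brownian motion (fBm) with exponent $h\in(0,1)$ is the centered Gaussian process, started at zero, whose increments over a lag $t$ have variance $|t|^{2h}$. The most direct $m$-variate analogue prescribes one power law for each pair of components:

$$\mathbb E\big[(X_p(s+t)-X_p(s))(X_q(s+t)-X_q(s))\big]=\rho_{pq}|t|^{2h_{pq}},\qquad p,q=1,\dots,m. \tag{1}$$

The symmetric matrix $H=(h_{pq})$ is called the Hurst matrix. We write $h_p=h_{pp}$.

### 1.2. Fractal connectivity

Under (1), with $\rho_{pp}=1$, the increments of components $p$ and $q$ have correlation $\rho_{pq}|t|^{-\delta_{pq}}$, where

$$\delta_{pq}=h_p+h_q-2h_{pq}.$$

If (1) holds at every lag and $\rho_{pq}\ne0$, then $\delta_{pq}=0$. This is fractal connectivity. In that case the existence problem is solved by Didier and Pipiras [6] and by Amblard, Coeurjolly, Lavancier and Philippe [1, Proposition 9].

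Models with $\delta_{pq}>0$ were proposed by Sela and Hurvich [11] and Kristoufek [10]. Wendt, Didier, Combrexelle and Abry [13] introduced the general class of Hadamard fractional Brownian motions, together with a test of $\delta_{pq}=0$. In these models the power laws are required to hold only in the coarse scale limit. Recently, Zarhali, Bacry and Muzy [14] gave sufficient conditions for a stationary model with the reverse inequality at fine scales.

### 1.3. The inner scale

In [13], a process obeying (1) is called an *ideal* HfBm and is treated as a heuristic object. Yet its covariance is the one used there to compute confidence intervals. The authors also report that it can usually be simulated without regularization.

The obstruction to (1) comes from small lags. This raises a question that, to our knowledge, has not been studied:

> *Down to which lag can a process that is not fractally connected scale exactly?*

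We call this lag the *inner scale*. The Cauchy–Schwarz inequality shows that it is at least $|\rho_{pq}|^{1/\delta_{pq}}$. It is not evident that it is finite.

### 1.4. Band-limited minorants

Changing a covariance on a bounded set of lags adds a band-limited function to its spectral density. Our question is therefore a matrix version of the Beurling–Selberg minorant problem.

The scalar problem for a single power law was solved by Carneiro, Littmann and Vaaler [4, 5]. In particular, [5] shows that $-2\eta(\sigma)$ is the best lower bound for the quadratic form with off-diagonal kernel $|t_j-t_k|^{-\sigma}$, $\sigma>0$, on $1$-separated points. From this literature we borrow the method of interpolating at the double zeros of a squared cosine [3, 7].

The new difficulty is that several power laws, not all of one sign, must be corrected together so that a matrix stays positive semidefinite. This requires control of the interpolation error as a function of the exponent. We obtain it by writing the error as a moment of a sum of exponential variables, closely related to those studied by Biane, Pitman and Yor [2].

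### 1.5. Goals, contributions and outline

The paper has three parts. First, we show that the inner scale is finite for all nondegenerate parameters (Section 2). Second, we determine it exactly when $m=2$ and $h_{12}\le\sqrt{h_1h_2}$, and for hierarchical Hurst matrices of any size (Section 3). This is the main result. It also yields a sharp comparison between fBms of different exponents on irregular sampling sets. Third, we show in what sense the hypotheses on $H$ cannot be relaxed, and we bound the inner scale in the remaining bivariate cases (Section 4). The proofs are collected in the Appendix.

## 2. Exact Hadamard fractional Brownian motion

Throughout, $H$ is symmetric with entries in $(0,1)$, and $\rho=(\rho_{pq})$ is real symmetric with unit diagonal. The symbol $\circ$ denotes the entry-wise product, and $M\succeq0$ means that $M$ is positive semidefinite. For an even function $V$ with values in the symmetric matrices and $V(0)=0$, set

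$$K_V(s,t)=\tfrac12\{V(s)+V(t)-V(t-s)\}.$$

Let $V^{\rm id}(t)=(\rho_{pq}|t|^{2h_{pq}})$.

**Definition 2.1.** The ideal HfBm *exists on* a set $T\subset\mathbb R$ containing $0$ if $K_{V^{\rm id}}$ is a covariance on $T$. For $\ell>0$, an *$\ell$-exact HfBm* is a centered Gaussian process $\{X(t)\}_{t\in\mathbb R}$ with covariance $K_V$, where $V$ is continuous and

$$V(t)=V^{\rm id}(t),\qquad |t|\ge\ell .$$

The *inner scale* $\ell_*$ is the infimum of the $\ell$ for which such a process exists.

An $\ell$-exact HfBm has stationary increments and satisfies

$$\mathbb E[X(cs)X(ct)^*]=(c^{2h_{pq}})\circ\mathbb E[X(s)X(t)^*],\qquad c\ge1,$$

whenever each of $|s|$, $|t|$, $|t-s|$ is zero or at least $\ell$.

**Remark 2.2.** We normalize $\rho$ in the time domain, as in [13, Section 4.3]. We do not impose the smoothness and boundedness conditions that [13] places on the high-frequency correction.

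Write $c_h=\Gamma(1+2h)\sin\pi h$.

**Proposition 2.3.** *Suppose that all $\delta_{pq}\ge0$ and that $G=(\rho_{pq}c_{h_{pq}}1_{\{\delta_{pq}=0\}})$ is positive definite. Then for all large $\ell$ there is an $\ell$-exact HfBm, each component of which is an fBm.*

The condition on $G$ is automatic if $\delta_{pq}>0$ for all $p\neq q$. Under fractal connectivity, it is the strict form of the existence condition of [1].

We next consider regular grids. Let $\eta(s)=(1-2^{1-s})\zeta(s)$, and put

$$\Lambda_h=\sum_{n\in2\mathbb Z+1}|n|^{-1-2h},\qquad u_h(z)=\frac{|z|^{-1-2h}}{\Lambda_h},\qquad P_h(z)=\sum_{j\in\mathbb Z}u_h(z+2j).$$

Note that $P_h(1)=1$. The functional equation of $\zeta$ gives $\eta(-2h)=c_h\pi^{-1-2h}\Lambda_h>0$. Hence the spectral representation of fBm reads

$$\int_{\mathbb R}(1-\cos\pi tz)\,u_h(z)\,dz=\frac{|t|^{2h}}{\eta(-2h)}. \tag{2}$$

Define the *Nyquist matrix*

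$$N(\ell)=\big(\rho_{pq}\,\eta(-2h_{pq})\,\ell^{2h_{pq}}\big)_{p,q=1,\dots,m}.$$

**Proposition 2.4.** *The ideal HfBm exists on $\ell\mathbb Z$ if and only if $N(\ell)\circ(P_{h_{pq}}(z))\succeq0$ for all $z\in(0,1]$. In particular, $N(\ell)\succeq0$ is necessary.*

## 3. The inner scale

### 3.1. Existence criterion

Call $H$ *hierarchical* if $h_{pr}\ge\min\{h_{pq},h_{qr}\}$ for all $p,q,r$. This holds when the components form nested groups and the cross-exponents are larger within smaller groups. It also holds when all cross-exponents share one value that is at most $\min_p h_p$.

The next theorem says that a test at one frequency, on one grid, decides existence in continuous time.

**Theorem 3.1.** *Assume that either*

- *(A) $m=2$ and $H\succeq0$, that is, $h_{12}\le\sqrt{h_1h_2}$; or*
- *(B) $m$ is arbitrary and $H$ is hierarchical.*

*Then for every $\rho$ and every $\ell>0$ the following are equivalent:*

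1. *an $\ell$-exact HfBm exists;*
2. *the ideal HfBm exists on every set $T\ni0$ whose points are at least $\ell$ apart;*
3. *the ideal HfBm exists on $\ell\mathbb Z$;*
4. *$N(\ell)\succeq0$.*

For $m=2$, write $\delta=\delta_{12}$ and

$$\rho_0(H)=\frac{\sqrt{\eta(-2h_1)\,\eta(-2h_2)}}{\eta(-2h_{12})}.$$

Condition 4 then reads $|\rho_{12}|\le\rho_0(H)\ell^{\delta}$, which gives the following.

**Corollary 3.2.** *Under (A), with $\delta>0$ and $\rho_{12}\neq0$, the inner scale is attained and equals*

$$\ell_*=\left(\frac{|\rho_{12}|\;\eta(-2h_{12})}{\sqrt{\eta(-2h_1)\,\eta(-2h_2)}}\right)^{1/\delta}.$$

Thus exact scaling can continue towards fine scales until the correlation of the increments reaches $\rho_0(H)$ in absolute value, and no further. Condition (A) covers $8/9$ of the volume of the bivariate parameter set $\{h_{12}\le(h_1+h_2)/2\}$.

**Example 3.3.** Let $h_1=h_2=1/2$ and $h_{12}<1/2$, and recall that $\eta(-1)=1/4$. Two standard Gaussian white noises can have, as cross-covariance, $\rho_{12}$ times the covariance of fractional Gaussian noise of exponent $h_{12}$ exactly when $|\rho_{12}|\le1/(4\eta(-2h_{12}))$. The bound is about $0.658$ for $h_{12}=1/4$, and tends to $1/2$ as $h_{12}\to0$.

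### 3.2. Construction of the process

Let $\epsilon,\epsilon_n,\epsilon_n'$ be independent standard exponential variables. Set

$$C=\sum_{n=1,3,5,\dots}\frac{\epsilon_n+\epsilon_n'}{n^2},\qquad Q_h(\tau)=\frac{\mathbb E\,(C+\tau\epsilon)^{h-1/2}}{\mathbb E\,C^{h-1/2}},\qquad\tau>0.$$

For $z\ne0$, define

$$\phi_h(z)=\frac{8\cos^2(\pi z/2)}{\pi^2z^2}\left\{h\,Q_h(z^{-2})+\frac1{(1-z^{-2})^2}\right\}, \tag{3}$$

with $\phi_h(\pm1)=1/2$ by continuity.

**Theorem 3.4.** *The nonnegative functions $\phi_h$, $0<h<1$, have the following properties.*

*(i) For $|t|\ge1$,*
$$\int_{\mathbb R}(1-\cos\pi tz)\,\phi_h(z)\,dz=\frac{|t|^{2h}}{\eta(-2h)}.$$

*(ii) For every $z\ne0$, the map $h\mapsto\phi_h(z)$ is nondecreasing.*

*(iii) For every $z\neq0$, this map is multiplicatively convex. In particular, $\phi_{\sqrt{hh'}}(z)^2\le\phi_h(z)\,\phi_{h'}(z)$.*

Monotonicity and multiplicative convexity are the classical conditions for a function to preserve positive semidefiniteness when applied entry-wise to $2\times2$ matrices [12]. The process in Theorem 3.1 is given by

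$$V(t)=\int_{\mathbb R}\big(1-\cos(\pi tz/\ell)\big)\;N(\ell)\circ\big(\phi_{h_{pq}}(z)\big)\,dz. \tag{4}$$

Theorem 3.4 also has a univariate consequence. Let $B_h$ denote standard fBm.

**Corollary 3.5.** *Let $t_1,\dots,t_n$ be at least $1$ apart, and let $a_1,\dots,a_n$ be real with sum zero. Then*

$$h\longmapsto\frac{1}{\eta(-2h)}\operatorname{Var}\Big[\sum_ja_jB_h(t_j)\Big]$$

*is nondecreasing and multiplicatively convex on $(0,1)$. For $h'<h$, the resulting lower bound $\eta(-2h)/\eta(-2h')$ on the ratio of the variances at $h$ and $h'$ is best possible.*

## 4. Limits of the criterion

### 4.1. The remaining bivariate Hurst matrices

Let $m=2$ and $\delta>0$. Denote by $\rho_*(H)$ the supremum of $|\rho_{12}|$ over all $1$-exact HfBms with Hurst matrix $H$. The admissible values of $\rho_{12}$ form a symmetric interval, so rescaling gives

$$\ell_*=\big(|\rho_{12}|/\rho_*(H)\big)^{1/\delta}.$$

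By Proposition 2.4, the corresponding threshold on $\mathbb Z$ is

$$\rho_{\mathbb Z}(H)=\rho_0(H)\inf_{0<z\le1}\frac{\sqrt{P_{h_1}(z)P_{h_2}(z)}}{P_{h_{12}}(z)}. \tag{5}$$

Under (A), $\rho_*=\rho_{\mathbb Z}=\rho_0$. The other case is as follows.

**Theorem 4.1.** *Let $\sqrt{h_1h_2}<h_{12}<(h_1+h_2)/2$. Put $\omega=\sqrt{h_1h_2}/h_{12}<1$ and $\gamma=1+\max\{h_1,h_2\}/2$.*

*(i) We have $\omega^{\gamma}\rho_0(H)\le\rho_*(H)\le\rho_{\mathbb Z}(H)\le\rho_0(H)$.*

*(ii) As $\varepsilon\to0$, both $\rho_*(\varepsilon H)$ and $\rho_{\mathbb Z}(\varepsilon H)$ tend to $\omega$, while $\rho_0(\varepsilon H)\to1$.*

*(iii) If $\rho_{12}=\rho_{\mathbb Z}(H)<\rho_0(H)$, then the ideal HfBm exists on $\mathbb Z$, but no $1$-exact HfBm exists.*

For $\varepsilon H$ with small $\varepsilon$, the implications $4\Rightarrow3$ and $3\Rightarrow1$ of Theorem 3.1 therefore both fail. So (A) describes the largest family of bivariate Hurst matrices with $\delta>0$ that is closed under $H\mapsto\varepsilon H$, $0<\varepsilon<1$, and on which the criterion holds.

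### 4.2. Consequences for synthesis

The power study in [13, Section 5.2] uses $(h_1,h_2)=(0.1,0.3)$, correlations $\rho_{12}\in\{0.5,0.7,0.9\}$ and four values of $\delta$. Theorems 3.1 and 4.1 give:

| $\delta$ | $0.05$ | $0.10$ | $0.15$ | $0.20$ |
|---|---|---|---|---|
| $\rho_*(H)$ | between $0.949$ and $0.961$ | $0.934$ | $0.908$ | $0.884$ |

In our normalization, the ideal covariance is therefore valid at every sample size in eleven of the twelve settings. This is consistent with the experience reported in [13]. For $(\delta,\rho_{12})=(0.2,0.9)$, the ideal covariance matrix has a negative eigenvalue at all sufficiently large sample sizes.

### 4.3. Many components

Condition (A) does not extend verbatim to all dimensions.

**Proposition 4.2.** *There are $m$, $H\succeq0$ and $\rho$ such that $N(1)\succeq0$ but the ideal HfBm does not exist on $\mathbb Z$.*

## 5. Conclusion

A departure from fractal connectivity does not force scaling to be approximate at the lags one observes. It forces an inner scale. Under (A) or (B), that scale is set by the Nyquist frequency of a regular grid, no irregular sampling set with the same separation is more restrictive, and the optimal process is explicit.

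Two cases remain open. For $\sqrt{h_1h_2}<h_{12}<(h_1+h_2)/2$, we have the exact threshold on the grid, but only bounds in continuous time. These bounds, $\omega^\gamma\rho_0$ and $\rho_{\mathbb Z}$, agree in the limit of small exponents. For non-hierarchical $H$ with $m\ge3$, we have the criterion on the grid and the finiteness of the inner scale, but not its value.

## References

[1] P.-O. Amblard, J.-F. Coeurjolly, F. Lavancier and A. Philippe. Basic properties of the multivariate fractional Brownian motion. arXiv:1007.0828.

[2] P. Biane, J. Pitman and M. Yor. Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* 38 (2001). arXiv:math/9912170.

[3] E. Carneiro and F. Littmann. Extremal functions in de Branges and Euclidean spaces. *Adv. Math.* 260 (2014).

[4] E. Carneiro, F. Littmann and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.* 365 (2013).

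[5] E. Carneiro and J. D. Vaaler. Some extremal functions in Fourier analysis, II. *Trans. Amer. Math. Soc.* 362 (2010).

[6] G. Didier and V. Pipiras. Integral representations and properties of operator fractional Brownian motions. *Bernoulli* 17 (2011).

[7] S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.* 265 (1981).

[8] D. Guillot, A. Khare and B. Rajaratnam. Preserving positivity for rank-constrained matrices. *Trans. Amer. Math. Soc.* 369 (2017).

[9] R. A. Horn. The theory of infinitely divisible matrices and kernels. *Trans. Amer. Math. Soc.* 136 (1969).

[10] L. Kristoufek. Mixed-correlated ARFIMA processes for power-law cross-correlations. *Physica A* 392 (2013).

[11] R. J. Sela and C. M. Hurvich. The averaged periodogram estimator for a power law in coherency. *J. Time Series Anal.* 33 (2012).

[12] H. L. Vasudeva. Positive definite matrices and absolutely monotonic functions. *Indian J. Pure Appl. Math.* 10 (1979).

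[13] H. Wendt, G. Didier, S. Combrexelle and P. Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. *Physica D* 356–357 (2017). arXiv:1701.04366.

[14] O. Zarhali, E. Bacry and J.-F. Muzy. From rough to multifractal multidimensional volatility: a multidimensional Log S-fBM model. arXiv:2601.10517.

## Appendix: proofs

Parts A, B and C treat Sections 2, 3 and 4. The letter $K$ without a subscript denotes a constant that may change between occurrences.

We use the following standard fact. Suppose $F(x)\succeq0$ is even and $\int\min(1,x^2)\|F(x)\|\,dx<\infty$. Then $V(t)=\int(1-\cos tx)F(x)\,dx$ is continuous, and

$$K_V(s,t)=\frac12\int(e^{isx}-1)(e^{-itx}-1)F(x)\,dx \tag{6}$$

is a covariance.

### A. Section 2

**Proof of Proposition 2.3.** Fix an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Put

$$w_h(x)=\frac1{2\pi}\int|t|^{2h}\chi(t)\cos(tx)\,dt,\qquad k_h(x)=\frac{c_h}{\pi}|x|^{-1-2h}+w_h(x).$$

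The function $w_h$ is bounded. Away from $0$, $-2\pi k_h$ is the distributional Fourier transform of the smooth function $|t|^{2h}(1-\chi(t))$, whose fourth derivative is integrable. Hence $k_h(x)=O(x^{-4})$ at infinity, and $w_h$ is integrable. By (2) and Fourier inversion,

$$|t|^{2h}\big(1-\chi(t/\ell)\big)=\int(1-\cos tx)\,\ell^{1+2h}k_h(\ell x)\,dx.$$

With $h=h_{pq}$, define

$$F_{pq}(x)=\begin{cases}\rho_{pq}\,\pi^{-1}c_h|x|^{-1-2h},&\delta_{pq}=0,\\ \rho_{pq}\,\ell^{1+2h}k_h(\ell x),&\delta_{pq}>0.\end{cases}$$

The associated $V$ equals $V^{\rm id}$ for $|t|\ge\ell$, and its diagonal is unchanged at all lags.

If $\delta_{pq}>0$, then $1+2h<1+h_p+h_q<3$, so $|x|^{1+h_p+h_q}k_h(x)$ is bounded. It follows that $|x|^{1+h_p+h_q}|F_{pq}(x)|\le K\ell^{-\delta_{pq}}$. The matrix $(|x|^{1+h_p+h_q}F_{pq}(x))$ is congruent to $F(x)$, and it converges to $G/\pi$ uniformly in $x\neq0$ as $\ell\to\infty$. Thus $F\succeq0$ for large $\ell$, and (6) applies. $\square$

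**Proof of Proposition 2.4.** Existence on $\ell\mathbb Z$ is equivalent to positive semidefiniteness of the covariance sequence of the increments,

$$\tfrac12\{V^{\rm id}((k+1)\ell)+V^{\rm id}((k-1)\ell)-2V^{\rm id}(k\ell)\},\qquad k\in\mathbb Z.$$

By (2), this equals

$$\int_0^2\cos(\pi kz)\,(1-\cos\pi z)\;N(\ell)\circ\big(P_{h_{pq}}(z)\big)\,dz.$$

The density is integrable, continuous on $(0,2)$ and symmetric about $1$. The claim follows from Herglotz's theorem and $P_h(1)=1$. $\square$

### B. Section 3

Write $\nu=h-1/2$ and $\nu^\pm=\max\{\pm\nu,0\}$. The variable $C$ has finite moments of all real orders, and $\mathbb EC=\pi^2/4$. It equals $\pi^2\Sigma_2^{\#}/8$ in the notation of the arXiv version of [2]. The Mellin transform in Table 1 of that paper gives

$$\mathbb E\,C^\nu=\frac{8h}{\pi^2}\,\Gamma(\nu+1)\,\Lambda_h. \tag{7}$$

#### B.1. Exactness

**Proof of Theorem 3.4 (i).** Consider the entire function

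$$A(w)=\cos^2(\pi\sqrt w/2)=\prod_{n=1,3,\dots}(1-w/n^2)^2.$$

For $0<w<1$ we have $\mathbb Ee^{wC}=1/A(w)$. Using principal powers, define on $\mathbb C\setminus(-\infty,0]$ the analytic function

$$L(w)=w^{-\nu-1}-\frac{A(w)}{\Gamma(\nu+1)\,w}\,\mathbb E\,(C+\epsilon/w)^\nu. \tag{8}$$

For $0<w<1$, integrating out $\epsilon$ gives

$$\frac1w\mathbb E\,(C+\epsilon/w)^\nu=\mathbb E\int_C^\infty e^{w(C-y)}y^\nu dy=\frac{\Gamma(\nu+1)\,w^{-\nu-1}}{A(w)}-\mathbb E\int_0^Ce^{w(C-y)}y^\nu dy.$$

Hence

$$L(w)=\frac{A(w)}{\Gamma(\nu+1)}\,\mathbb E\int_0^Ce^{w(C-y)}y^\nu dy. \tag{9}$$

The right side of (9) is analytic for $\operatorname{Re}w<1$. The domains of (8) and (9) cover $\mathbb C$ and have connected intersection, so $L$ is entire.

If $\operatorname{Re}w\le0$, then (9) gives $|L(w)|\le K|A(w)|$. If $\operatorname{Re}w\ge0$ and $|w|\ge1$, then $C\le|C+\epsilon/w|\le C+\epsilon$, and (8) gives $|L(w)|\le|w|^{-\nu-1}+K|A(w)/w|$. Consequently,

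$$W(z)=\frac{8z^2\cos^2(\pi z/2)}{\pi^2(z^2-1)^2}-\frac{L(z^2)}{\Lambda_h}$$

is even and entire, with $|W(z)|\le Ke^{\pi|\operatorname{Im}z|}$. On the real line it is $O(|z|^{-1-2h}+z^{-2})$ at infinity. By the Paley–Wiener theorem, the continuous function $\widehat W(t)=\int W(z)\cos(\pi tz)\,dz$ vanishes for $|t|\ge1$.

By (3), (7) and (8), $\phi_h=u_h+W$ on $\mathbb R\setminus\{0\}$. Now $\phi_h$ equals $1/2$ at $\pm1$ and vanishes at the other odd integers. Poisson summation gives

$$\tfrac12\widehat W(0)=\sum_{n\text{ odd}}W(n)=\sum_{n\text{ odd}}\phi_h(n)-\sum_{n\text{ odd}}u_h(n)=1-1=0.$$

Thus $\int(1-\cos\pi tz)W(z)\,dz=0$ for $|t|\ge1$, and (i) follows from (2). $\square$

#### B.2. Dependence on the exponent

For a positive random variable $Y$, let $\mu(Y)$ and $\sigma^2(Y)$ be the mean and variance of $\log Y$ under the law tilted by $Y^\nu/\mathbb EY^\nu$. These are the first two derivatives of $\log\mathbb EY^\nu$ in $\nu$. Therefore

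$$\Delta:=\partial_h\log Q_h(\tau)=\mu(C+\tau\epsilon)-\mu(C),\qquad \partial_h^2\log Q_h(\tau)\ge-\sigma^2(C). \tag{10}$$

The first lemma is a standard likelihood ratio comparison.

**Lemma B.1.** *Let $Y$ have a positive log-concave density $g$ on $(0,\infty)$. Let $U\ge0$ be independent of $Y$, with finite mean. Then $\mu(Y+U)\ge\mu(Y)$.*

*Proof.* Extend $g$ by zero. The ratio of the densities of $Y+U$ and $Y$ is $\mathbb E[g(y-U)/g(y)]$, which is nondecreasing in $y$ by log-concavity. Tilting both laws changes this ratio only by a constant factor. A nondecreasing density ratio cannot lower the mean of the increasing function $\log y$. $\square$

Log-concavity is preserved by convolution and by nondegenerate weak limits. So the lemma applies to $Y=C$ and to finite sums of independent exponential variables.

**Lemma B.2.** *For $0<h<1$ and $\tau>0$,*

$$\mu(C)\le\log\big(\tfrac52+\nu^+\big),\qquad Q_h(\tau)\le\sqrt{1+\tau},\qquad h\,\sigma^2(C)\le0.46-\tfrac12\nu^-.$$

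*Proof.* Write $C=\sum_i\beta_i\xi_i$, with independent standard exponentials $\xi_i$ and $0<\beta_i\le1$. Apply the identity $\mathbb E[(\xi-1)g(\xi)]=\mathbb E[\xi g'(\xi)]$ to each $\xi_i$. For real $s$, this gives

$$\mathbb E\big[(C-\pi^2/4)\,C^s\big]=s\,\mathbb E\Big[C^{s-1}\sum_i\beta_i^2\xi_i\Big].$$

Since $0\le\sum_i\beta_i^2\xi_i\le C$, the ratio $r(s)=\mathbb EC^{s+1}/\mathbb EC^s$ lies between $\pi^2/4$ and $\pi^2/4+s$. In particular,

$$r(\nu)\le\frac{\pi^2}4+\nu^+,\qquad r(\nu-1)\ge\frac{\pi^2}4+\nu-1\ge h+0.96. \tag{11}$$

Under the law tilted by $C^\nu$, the means of $C$ and $1/C$ are $r(\nu)$ and $1/r(\nu-1)$. Jensen's inequality gives the bound on $\mu(C)$.

If $\nu\le0$, then $Q_h\le1$. If $\nu>0$, then $Q_h$ is the tilted mean of $(1+\tau\epsilon/C)^\nu$. By Jensen's inequality and (11), it is at most $(1+\tau/r(\nu-1))^\nu\le\sqrt{1+\tau}$.

For the variance, apply $\log^2y\le y-2+1/y$ to $y=C/c$, take tilted means and minimize over $c>0$. With (11), this yields

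$$\sigma^2(C)\le2\sqrt{\frac{r(\nu)}{r(\nu-1)}}-2\le2\sqrt{1+\frac{1+\nu^-}{h+0.96}}-2.$$

For $h\ge1/2$, we obtain

$$h\,\sigma^2(C)\le\frac{2h}{h+0.96+\sqrt{(h+0.96)(h+1.96)}}.$$

The right side increases with $h$ and is below $0.458$ at $h=1$.

For $h<1/2$, the inequality $2\sqrt{1+x}-2\le x$ gives $h\sigma^2(C)\le h(1.5-h)/(h+0.96)$. This is at most $0.21+h/2=0.46-\nu^-/2$, because $1.5h^2-0.81h+0.2016$ has negative discriminant. $\square$

**Lemma B.3.** *We have $\Delta\ge0$ for all $\tau>0$, and $\Delta\ge\frac13\log\tau-\frac12\nu^-$ for $\tau>1$.*

*Proof.* The first claim is Lemma B.1 with $Y=C$.

Let $\tau>1$ and $Y=\epsilon_1+\epsilon_1'+\tau\epsilon$. Lemma B.1 gives $\mu(C+\tau\epsilon)\ge\mu(Y)$. Write $Y=SZ$, where

$$S=\epsilon_1+\epsilon_1'+\epsilon,\qquad Z=1+(\tau-1)\epsilon/S.$$

These variables are independent. The first is gamma with shape $3$, and the second has density proportional to $\tau-y$ on $(1,\tau)$. Hence $\mu(Y)=\psi(3+\nu)+\mu(Z)$, where $\psi$ is the digamma function. The classical bound $\psi(x)\ge\log(x-\frac12)$ gives $\psi(3+\nu)\ge\log(2+h)$.

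Under the tilted law, $\theta=\log Z/\log\tau$ has density proportional to $\tau^{(\nu+1)\theta}(\tau-\tau^\theta)$ on $(0,1)$. Its ratio to the density $2(1-\theta)$ is increasing, since $\nu+1>0$ and $(\tau-\tau^\theta)/(1-\theta)$ is a chord slope of a convex function. The density $2(1-\theta)$ has mean $1/3$, so $\mu(Z)\ge\frac13\log\tau$.

By Lemma B.2,

$$\Delta\ge\frac13\log\tau-\log\frac{5/2+\nu^+}{2+h}=\frac13\log\tau-\log\Big(1+\frac{\nu^-}{2+h}\Big)\ge\frac13\log\tau-\frac{\nu^-}2.\qquad\square$$

**Proof of Theorem 3.4 (ii) and (iii).** Part (ii) follows from $\Delta\ge0$. In (iii), the case $z=\pm1$ is trivial. Fix $\tau=z^{-2}\ne1$ and write

$$f(h)=R(h)+\kappa,\qquad R(h)=h\,Q_h(\tau),\qquad\kappa=(1-\tau)^{-2}. \tag{12}$$

With $\mathcal D=h\partial_h$, we must show that $\mathcal D^2\log f\ge0$.

Put $b=h\sigma^2(C)-\Delta$. By (10), $\mathcal D\log R=1+h\Delta\ge1$ and $\mathcal D^2\log R\ge-hb$. Therefore

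$$f^2\,\mathcal D^2\log f=R\big\{\kappa(\mathcal D\log R)^2+(R+\kappa)\mathcal D^2\log R\big\}\ge R\kappa\big\{1-hb\,(1+R/\kappa)\big\}.$$

Since $h<1$ and $R\le\sqrt{1+\tau}$, it suffices to prove

$$b\,\big\{1+(1-\tau)^2\sqrt{1+\tau}\big\}\le1. \tag{13}$$

For $\tau<1$, we have $b\le0.46$ and $(1-\tau)^2\sqrt{1+\tau}\le1$. So (13) holds.

For $\tau>1$, Lemmas B.2 and B.3 give

$$b\le0.46-\tfrac13\log\tau\le\tfrac13\log(4/\tau).$$

This settles $\tau\ge4$.

For $1<\tau<4$, the logarithmic mean inequality gives $\log(4/\tau)\le(4-\tau)/(2\sqrt\tau)$. The left side of (13) is then at most $T_1+T_2$, where

$$T_1=\tfrac13\log(4/\tau),\qquad T_2=\tfrac16(\tau-1)^2(4-\tau)\sqrt{1+1/\tau}.$$

The cubic $(\tau-1)^2(4-\tau)$ increases on $[1,3]$ and decreases on $[3,4]$. We get the following upper bounds.

| range of $\tau$ | cubic | $1+1/\tau$ | $T_1$ | $T_2$ |
|---|---|---|---|---|
| $[1,2]$ | $2$ | $2$ | $0.463$ | $0.472$ |
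| $[2,2.5]$ | $3.375$ | $1.5$ | $0.232$ | $0.690$ |
| $[2.5,4]$ | $4$ | $1.5$ | $0.157$ | $0.817$ |

In each row $T_1+T_2<1$, which proves (13). $\square$

#### B.3. The criterion

**Proof of Theorem 3.1.** The implications $1\Rightarrow2\Rightarrow3$ follow by restriction, and $3\Rightarrow4$ is part of Proposition 2.4.

Assume 4. By Theorem 3.4 (i), the function (4) equals $V^{\rm id}$ for $|t|\ge\ell$. By (6) and the Schur product theorem, it remains to show that $\Phi(z)=(\phi_{h_{pq}}(z))\succeq0$ for all $z\neq0$.

Under (A), Theorem 3.4 (ii) and (iii) give

$$\phi_{h_{12}}^2\le\phi_{\sqrt{h_1h_2}}^2\le\phi_{h_1}\phi_{h_2}.$$

Under (B), let $\theta_1<\dots<\theta_k$ be the distinct entries of $H$, and let $M_j=(1_{\{h_{pq}\ge\theta_j\}})$. The relation $h_{pq}\ge\theta_j$ is symmetric and transitive. Up to a permutation, $M_j$ is therefore a direct sum of all-ones blocks and a zero block, so $M_j\succeq0$. By Theorem 3.4 (ii),

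$$\Phi=\phi_{\theta_1}M_1+\sum_{j=2}^k(\phi_{\theta_j}-\phi_{\theta_{j-1}})M_j\succeq0.\qquad\square$$

**Proof of Corollary 3.5.** By Theorem 3.4 (i), the quantity in question equals

$$\frac12\int\Big|\sum_ja_je^{i\pi t_jz}\Big|^2\phi_h(z)\,dz.$$

Both properties pass to the integral, the second by Hölder's inequality.

For sharpness, take the alternating sum of $n$ consecutive unit increments. By Fejér's theorem and the spectral density in the proof of Proposition 2.4, its variance is asymptotic to $4n\,\eta(-2h)$. $\square$

### C. Section 4

**Proof of Theorem 4.1.** (i) The last two inequalities follow from restriction and from (5) at $z=1$.

For the first, let $f$ be as in (12). The matrix $N(1)\circ\Phi(z)$ is positive semidefinite when $(\rho_{12}/\rho_0)^2f(h_{12})^2\le f(h_1)f(h_2)$. By (4), it suffices to prove

$$f(h_1)f(h_2)\ge\omega^{2\gamma}f(h_{12})^2. \tag{14}$$

Let $s=\mathcal D\log f(h_{12})$. As $\log f$ is convex in $\log h$, its tangent at $h_{12}$ gives $f(h_1)f(h_2)\ge\omega^{2s}f(h_{12})^2$. This proves (14) if $s\le\gamma$.

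Suppose that $s>\gamma$. For $h\le\max\{h_1,h_2\}$, (10) and Lemma B.2 give

$$\partial_h^2\log(h^{1-\gamma}Q_h)\ge(\gamma-1-0.46h)/h^2\ge0.$$

So $f/h^\gamma=h^{1-\gamma}Q_h+\kappa h^{-\gamma}$ is a sum of log-convex functions on this range. Hence $g=\log(f/h^\gamma)$ is convex there, and $g'(h_{12})>0$. It follows that

$$g(h_1)+g(h_2)-2g(h_{12})\ge g'(h_{12})\,\delta\ge0,$$

which is (14).

(ii) For $0<z\le1$ and $j\neq0$ we have $|z+2j|\ge2|j|-1$. Thus

$$u_h(z)\le P_h(z)\le u_h(z)+1. \tag{15}$$

Since $\Lambda_h\sim1/(2h)$ as $h\to0$, we get $P_{\varepsilon h}(\varepsilon^2)\sim2h/\varepsilon$ as $\varepsilon\to0$. Also $\rho_0(\varepsilon H)\to1$, because $\eta(0)=1/2$.

Taking $z=\varepsilon^2$ in (5) gives $\limsup\rho_{\mathbb Z}(\varepsilon H)\le\omega$. Part (i), applied to $\varepsilon H$, gives $\liminf\rho_*(\varepsilon H)\ge\omega$.

(iii) Existence on $\mathbb Z$ follows from Proposition 2.4. By (15) and $\delta>0$, the ratio in (5) tends to infinity as $z\to0$. Its infimum is therefore attained at some $z_0$, and $z_0\in(0,1)$ because $\rho_{\mathbb Z}<\rho_0$. Let $v\ne0$ be a real null vector of $N(1)\circ(P_{h_{pq}}(z_0))$.

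Suppose that $X$ is a $1$-exact HfBm. The function $v^*(V-V^{\rm id})v$ is continuous and supported in $[-1,1]$. Taking Fourier transforms shows that, on $z\neq0$, the spectral measure of $v^*X$ has the density

$$S(z)=v^*\big[N(1)\circ(u_{h_{pq}}(z))\big]v+W_0(z)\ge0,$$

where $W_0$ is entire and $|W_0(z)|\le Ke^{\pi|\operatorname{Im}z|}$. In particular, $S$ extends analytically from $(0,\infty)$ to $\operatorname{Re}z>0$. Since $\delta>0$, the cross term is negligible against the sum of the diagonal terms as $z\downarrow0$, and $S(z)\to\infty$.

The unit increments of $X$ on $\mathbb Z$ have the ideal covariance. Hence

$$\sum_jS(z+2j)=v^*\big[N(1)\circ(P_{h_{pq}}(z))\big]v\qquad\text{for a.e. }z\in(0,2).$$

Each term on the left is continuous and nonnegative, so it is bounded by the right side everywhere on $(0,2)$. Thus $S$ vanishes on $\pm z_0+2\mathbb Z$. These zeros have order at least two, because $S\geq0$.

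It follows that

$$\widetilde S(z)=\frac{S(z)}{(\cos\pi z-\cos\pi z_0)^2}$$

is analytic for $\operatorname{Re}z>0$. On $\operatorname{Re}z\ge1$ it satisfies $|\widetilde S(z)|\le Ke^{-\pi|\operatorname{Im}z|}$. This is immediate outside small discs of fixed radius around the zeros of the denominator, and it follows inside them from the maximum principle.

A bounded analytic function on this half-plane that is not identically zero must satisfy

$$\int_{\mathbb R}\frac{\log|\widetilde S(1+iy)|}{1+y^2}\,dy>-\infty.$$

The exponential decay makes this integral $-\infty$. Hence $S\equiv0$ on $(0,\infty)$, which contradicts $S(z)\to\infty$ as $z\downarrow0$. $\square$

**Proof of Proposition 4.2.** Given $H\succeq0$, choose

$$\rho_{pq}=\frac{\sqrt{\eta(-2h_p)\,\eta(-2h_q)}}{\eta(-2h_{pq})}.$$

Then $N(1)$ is positive semidefinite of rank one, with positive entries. By Proposition 2.4, existence on $\mathbb Z$ forces $(T(h_{pq}))\succeq0$, where

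$$T(h)=P_h(2/3)=\frac{3^{1+2h}-1}{2\,(2^{1+2h}-1)}.$$

Suppose this holds for all $m$ and all $H\succeq0$. A smooth function on $(0,1)$ that preserves positive semidefiniteness entry-wise in every dimension has nonnegative derivatives of all orders (Horn [9]; see [8] for bounded intervals). So the Taylor coefficients of $T$ at $0$ are nonnegative.

The radius of convergence is finite, since $T$ has a pole where $1+2h=2\pi i/\log2$. By Pringsheim's theorem, $T$ then has a singularity on the positive real axis. But $T$ is analytic there, a contradiction. $\square$
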